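\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title[Quenched large deviations for the greedy algorithm]
{Quenched Large Deviations and Condensation for the Greedy Exploration
Algorithm over Random Regular Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Quenched Large Deviations, Greedy Exploration Algorithms, Random
Regular Graphs, Independent Sets, Condensation}

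\begin{abstract}
We study the probability that the greedy algorithm builds an independent set of
atypical size when a typical $d$-regular graph is held fixed and only the order
of exploration is random. For every sufficiently large fixed $d$ we compute its
exponential rate exactly, on a range of densities that starts within $O(1/d)$ of
the smallest possible output and ends just below the independence ratio
$\alpha_d$. On this range it equals the rate obtained by averaging over the
graph. We also prove that the two rates separate before the independent sets run
out. This condensation transition takes place at distance
$(\pi^2/\sqrt{2e}+o(1))(d\log d)^{-3/2}$ below $\alpha_d$, as $d\to\infty$. It
occurs because the algorithm favours an exponentially small fraction of the
independent sets, which disappears first.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G$ be a graph with $N$ vertices. The \emph{greedy algorithm} picks a uniform
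vertex, declares it active, blocks its neighbours, and continues on the vertices
that are neither active nor blocked until none is left. The active vertices then
form a maximal independent set, whose size we denote by $T_N^*$. In physics this
is random sequential adsorption \citep{Evans}. In optimization it is the basic
benchmark: on random regular graphs of large degree it reaches half of the
optimum, and no local algorithm does asymptotically better \citep{RV}.

When $G$ is random, a large deviation of $T_N^*$ can be measured in two ways. The
\emph{annealed} probability averages over the graph and over the algorithm. The
\emph{quenched} probability keeps a typical graph fixed. Only the second tells us
how many times the algorithm has to be run on a given instance to reach a given
size. The first may be dominated by exceptional graphs. In particular, the
annealed rate stays finite at sizes for which a typical graph has no independent
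set at all.

The typical value of $T_N^*$ on random regular graphs is given in
\citet{Wormald95}; see \citet{GG} for regular graphs of large girth. On
Erd\H{o}s--R\'enyi graphs, \citet{Pittel} proved exponential tail bounds,
\citet{BGJM} proved a large deviation principle (LDP) for the whole exploration,
and \citet{Kolesnik} found a closed form for the rate and showed that Pittel's
bounds are sharp. \citet{BGJ} extended the LDP to configuration models, including
the regular one. These large deviation results are annealed, as their proofs
reveal the graph while the algorithm runs. The one-dimensional lattice is treated
by \citet{Krapivsky}.

\citet{BGJM} propose that the large deviations of the greedy algorithm should
reflect phase transitions in the landscape of independent sets, and they look for
numerical signs of this in the annealed rate. A landscape belongs to a single
graph, so we take up the question for the quenched rate. We work with regular
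graphs, where a deviation cannot be helped by changing the degrees, and where one
can therefore hope for an exact answer.

We obtain two results, both for large fixed $d$. First, we compute the quenched
rate exactly on almost the whole range of possible outputs, and find that it
equals the annealed rate there. Second, we show that this equality fails in a
window below the independence ratio, and we determine the width of the window
asymptotically. Thus the quenched large deviations have a phase transition caused
by the landscape. Inside the window we prove that the quenched rate is finite and
strictly larger than the annealed one, but we do not prove that it converges. We
make no claim about small degrees or Erd\H{o}s--R\'enyi graphs.

The point at which a quenched and an annealed partition function separate is
known as the \emph{condensation} threshold. The notion comes from \citet{KMRSZ};
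see \citet{BKZZ} for the hard-core model, and \citet{CZ} and \citet{BCHRV} for
proofs in colouring problems. In those problems the cause is the growth of
clusters of nearby solutions. Here clusters play a negligible role. The cause is
that the algorithm gives unequal weights to independent sets of equal size.

Our proof is a second moment argument. Combining a subexponential lower bound
with concentration is an idea of \citet{Frieze}, and truncating by cluster size
is an idea of \citet{CZ}. The unweighted count of pairs of independent sets is
studied in \citet{BST} and \citet{DSS}. The new difficulty is that the greedy
weight of a set is itself a partition function, an integral over all activation
times. An exact result therefore requires an optimization over couplings of two
laws on $[0,1]$, with no loss at the independent coupling. We achieve this by
normalizing the weight of each blocked vertex so that its mean is at most one for
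\emph{every} i.i.d.\ law of its neighbours. The inequality behind this is the
Acz\'el--Popoviciu form of H\"older's inequality. Tangent bounds of this kind
also underlie the entropic independence of \citet{AJKPV}.

\bigskip

Section \ref{sec:main} introduces the model and the rate function, states the
main theorem, and explains the location of the transition. Section
\ref{sec:proof} proves the theorem in four steps.

\section{Main Results}\label{sec:main}

The notation $o(N)$, $N^{O(1)}$ and ``w.h.p.'' (with probability tending to one)
refers to $N\to\infty$ with $dN$ even and all else fixed. The same holds for
$O(1)$ rounding errors in counts. Other uses of $O$ and $o$ refer to $d\to\infty$
and are uniform in the remaining parameters, and $\tO$ hides a power of $\log d$.
The symbol $o_\eta(1)$ tends to zero with $\eta$ when $d$ and $s$ are fixed. We
write $q(f)$ for the integral of $f$ against $q$.

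\subsection{Greedy exploration algorithm}
Let $G$ be uniform among the simple $d$-regular graphs on $N$ vertices. Give the
vertices independent uniform times in $[0,1]$ and examine them in increasing
order, activating a vertex if it has no active neighbour. Let $\mathcal A$ be the
final active set and $T_N^*=|\mathcal A|$. Then $T_N^*/N$ converges in
probability to
\[
T^*=\tfrac12\big(1-(d-1)^{-2/(d-2)}\big).
\]
We study the random variables
\[
Q_N(s)=\begin{cases}
\P(T_N^*\ge sN\mid G), & s>T^*,\\
\P(T_N^*\le sN\mid G), & s<T^*.
\end{cases}
\]

In the configuration model, the expected number of independent sets of size $sN$
is $e^{N\Sigma(s)+o(N)}$ \citep{Bollobas}, where
\[
\Sigma(s)=-s\log s+(d-1)(1-s)\log(1-s)-\tfrac d2(1-2s)\log(1-2s).
\]
This function is strictly concave on $[0,1/2]$, and
\begin{equation}\label{eq:Sigma}
\Sigma(s)=s\log(e/s)-ds^2/2+\tO(d^{-2})\qquad\text{for } s\le 3d^{-1}\log d.
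\end{equation}
Its positive zero is $\bar\alpha_d=(2+o(1))d^{-1}\log d$. The independence number
of $G$ divided by $N$ converges in probability to a constant $\alpha_d$
\citep{BGT}. \citet{DSS} determined $\alpha_d$ for large $d$ (see \citet{CH} for
all $d\ge20$). We only need the following consequence of their result:
\begin{equation}\label{eq:DSS}
0\le\bar\alpha_d-\alpha_d=\tO(d^{-2}).
\end{equation}

\subsection{The rate function}
For $K>-1$ put $\gamma=1+K$ and $K_-=\max\{-K,0\}$, and consider the Hamiltonian
system
\begin{equation}\label{eq:ODE}
\dot x=-\gamma y^{d-1},\qquad \dot y=-x^{d-1},\qquad x(0)=y(0)=1.
\end{equation}
It conserves $\gamma y^d-x^d=K$. When $x$ and $y$ stay positive on $[0,1]$, set
\begin{equation}\label{eq:rate}
\begin{gathered}
s(K)=\int_0^1y^d\dd t,\qquad \lambda=\gamma\,\frac{y(1)^d}{x(1)^d},\\
I_d(s(K))=\frac{d-1}2\log\gamma-\Big(\frac12-s(K)\Big)\log\lambda .
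\end{gathered}
\end{equation}
For $K=0$ we have $x=y$, $s(0)=T^*$ and $I_d(T^*)=0$.

\begin{proposition}\label{prop:ODE}
Let $d$ be large and $|K|\le d^{-1}\log^2d$. The following hold for $t\in[0,1]$.
\begin{enumerate}
\item $x(t)$ and $y(t)$ are $1-O(d^{-1}\log^2d)$, and $x(t)^d\le 2/(td)+2K_-$.
\item The function $z(t)=d\int_0^ty^d$ satisfies
\[
z(t)=-d\log x(t)+o(1)=\log\Big(1+d\int_0^te^{dKr}\dd r\Big)+o(1).
\]
\item With $s=s(K)$, we have $1-\int_0^1x^d=\gamma(1-s)$ and
$x(1)y(1)=\gamma(1-2s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\tau\ge0$ let $u(\tau)=(1+\gamma\int_0^\tau e^{Kr}\dd r)^{-1}$ and
$v(\tau)=e^{K\tau}u(\tau)$. Then $u'=-\gamma uv$ and $v'=-uv$. Hence $x=u^{1/d}$
and $y=v^{1/d}$ solve \eqref{eq:ODE} in the time
$t=d^{-1}\int_0^\tau(uv)^{1/d}$. For $\tau\le2d$, both $\log u$ and $\log v$ are
$O(\log^2d)$. So $t$ reaches $1$, and $td\le\tau\le(1+\tO(1/d))td$. Together with
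$\int_0^\tau e^{Kr}\dd r\ge\tau/(1+K_-\tau)$, this gives (1). Next,
\[
z=\int_0^\tau v\,(uv)^{1/d}=-(1+\tO(1/d))\log u,
\]
which gives (2). For (3), integrate $\gamma y^d-x^d=K$ and
$\frac{\mathrm d}{\mathrm dt}(xy)=-\gamma y^d-x^d$.
\end{proof}

Since $z(1)=ds(K)$, part (2) and continuity show that every $s$ in
\[
\mathcal S_d=\Big[\frac{\log d-2\log\log d+1}{d},\ \frac{3\log d}{d}\Big]
\]
equals $s(K)$ for some $|K|\le d^{-1}\log^2d$. We fix such a $K$ for each $s$.
Proposition \ref{prop:first} shows that $I_d(s)$ does not depend on the choice.

\subsection{Quenched Large Deviation Principle}
For a constant $C_0\ge 3$, put
\[
s_d=\frac{\log d-2\log\log d+C_0}{d},\qquad
w_d=\frac{\pi^2}{\sqrt{2e}}\,(d\log d)^{-3/2}.
\]

\begin{theorem}[Quenched LDP and condensation]\label{thm:main}
There is an absolute constant $C_0$ with the following property. For every
$\varepsilon\in(0,1)$ there is $d_0$ such that, for all $d\ge d_0$ and
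$s\in[s_d,\alpha_d)\setminus\{T^*\}$:
\begin{enumerate}
\item $-N^{-1}\log\E\,Q_N(s)\to I_d(s)$.
\item If $s\le\alpha_d-(1+\varepsilon)w_d$, then
\[
-\frac1N\log Q_N(s)\longrightarrow I_d(s)\qquad\text{in probability.}
\]
\item If $s\ge\alpha_d-(1-\varepsilon)w_d$, then there is $c=c(d,s)>0$ such that
w.h.p.
\[
I_d(s)+c\le-\frac1N\log Q_N(s)\le\log2.
\]
\end{enumerate}
\end{theorem}

Section \ref{sec:proof} contains the proof. Part (1) is a closed form of the
annealed rate studied by \citet{BGJ}; the new statements are (2) and (3). In the
range of (2), the expected number of independent runs needed to reach the density
$s$ on a typical graph is $e^{NI_d(s)+o(N)}$. The lower endpoint $s_d$ is optimal
up to the value of $C_0$, see Remark \ref{rem:lower}.

\begin{corollary}[Phase transition]
For large $d$, no real analytic function $J$ on $(T^*,\alpha_d)$ satisfies
$-N^{-1}\log Q_N(s)\to J(s)$ in probability for all $s$ in this interval.
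\end{corollary}

\begin{proof}
Choose an open interval that $K\mapsto s(K)$ maps onto $(T^*,\alpha_d)$. By
\eqref{eq:rate}, $J(s(K))-I_d(s(K))$ would be analytic on it. It vanishes on an
open set by (2), but not everywhere by (3).
\end{proof}

\subsection{On the location of the transition}\label{sec:location}
Fix $s\in\mathcal S_d$. Let $\T=[0,1]\cup\{*\}$, where the isolated point $*$
marks a blocked vertex. In numerical expressions $*$ has the value $1$. Define
\begin{gather*}
Z=1-\int_0^1x^d,\qquad h=\frac yZ,\qquad a=\frac{s}{1-s},\\
p(\mathrm dt)=s^{-1}y(t)^d\dd t,\qquad \mu=ap+(1-a)\delta_* .
\end{gather*}
For $(t_1,\dots,t_d)\in\T^d$ let $j$ be the number of coordinates different from
$*$, and put
\[
\xi=\min_it_i=\int_0^1\prod_{i=1}^d\one\{t_i>t\}\dd t,\qquad
\psi=\frac{1-\xi}{Z\prod_{i}h(t_i)}.
\]

By Proposition \ref{prop:ODE}(3), the measure $\mu/h$ has density $-\dot x$ on
$[0,1]$ and mass $x(1)$ at $*$. It is thus a probability measure with tail
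function $x$. Integrating $1-\xi$ against it in all coordinates but the first
gives $1-\int_0^{t_1}x^{d-1}=y(t_1)$. Therefore
\begin{equation}\label{eq:P}
P=\psi\,\mu^{\otimes d}\quad\text{is a probability measure with all marginals
equal to }\mu .
\end{equation}
Also $\int_0^1x^{d-1}=1-y(1)=\tO(1/d)$, so
$Z-y(1)=\int_0^1x^{d-1}(1-x)=\tO(d^{-2})$. Hence $Z$ and $h$ are $1+\tO(1/d)$,
and $\min h=h(1)=1-\tO(d^{-2})$. It follows that
\begin{equation}\label{eq:psi}
Zh(1)^d\ge\tfrac12,\qquad 0\le\psi\le2,\qquad
\psi=1-\xi+\tO(1/d)\ \text{ if } j\le\log^2d .
\end{equation}
Write $E$ for the expectation under $\mu^{\otimes d}$. Under this law $j$ is
Binomial$(d,a)$, and $j>\log^2d$ has probability $O(d^{-3})$. Set
\[
g(j)=E[\psi\mid j],\qquad \varphi(j)=E[\xi\mid j],\qquad D(s)=(1-s)\,E[g\log g].
\]

The following picture, which Section \ref{sec:proof} makes precise, explains the
theorem. Given that a fixed set of density $s$ is independent, the number of
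neighbours that an outside vertex has in the set is approximately Binomial. Given
that the set is the output of the algorithm, this law is tilted by $g$. Sets with
the tilted profile form a fraction $e^{-ND(s)}$ of the $e^{N\Sigma(s)}$
independent sets. They disappear when $\Sigma(s)$ falls below $D(s)$.

\begin{proposition}\label{prop:D}
Fix $C_1>0$. Uniformly over $s\in\mathcal S_d$ with $0\le\Sigma(s)\le C_1s$,
\[
D(s)=(1+o(1))\,e^{\Sigma(s)/(2s)}\,w_d\log d,\qquad
\Sigma(s)=(1+o(1))(\bar\alpha_d-s)\log d .
\]
Moreover $K>0$, $e^{-ds}=O(s^2)$, $E\varphi=\tO(1/d)$ and
$E\varphi^2=\tO(d^{-3/2})$.
\end{proposition}

\begin{proof}
Let $L=ds$ and $\theta=\Sigma(s)/s$. By \eqref{eq:Sigma},
\[
L=2\log(e/s)-2\theta+o(1)=(2+o(1))\log d .
\]
Between $s$ and $\bar\alpha_d$ we have $\Sigma'=-(1+o(1))\log d$, which gives the
claim on $\Sigma$. Proposition \ref{prop:ODE}(2) at $t=1$ gives
$dK=(1+o(1))\log d$, that is, $K=(1+o(1))s/2$. So $z_0=\log(1/K)$ satisfies
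$z_0=L/2+\log2-1+\theta+o(1)$.

We have $\varphi(j)=\int_0^1(1-z(t)/L)^j\dd t$ and
$\dot z=d(x^d+K)/\gamma=(1+o(1))d(e^{-z}+K)$. We use the generating function of
$j$ and change variables from $t$ to $z$. For $n=1,2,3$ this gives
\[
E\varphi^n=\frac{1+o(1)}{d^n}\int_{[0,L]^n}
\exp\Big\{\sum_iz_i-L+L\prod_i\Big(1-\frac{z_i}L\Big)\Big\}
\prod_i\frac{\mathrm dz_i}{1+e^{z_i-z_0}} .
\]
For $n=1$ the exponent vanishes, so $E\varphi=\tO(1/d)$. For $n=3$, bound each
fraction by $e^{-(z_i-z_0)_+}$. The partial derivatives of the exponent lie in
$[0,1]$, so the resulting bound is largest when all $z_i=z_0$. There it equals
$e^{(5/8+o(1))L}$. Hence $E\varphi^3\le d^{-7/4+o(1)}$.

For $n=2$ the exponent is $z_1z_2/L$. With $z_i=z_0+r_i$ it becomes
\[
z_0^2/L+(z_0/L)(r_1+r_2)+r_1r_2/L .
\]
Here $z_0/L\to1/2$ and $|r_1r_2|/L\le(1/4+o(1))(|r_1|+|r_2|)$. After removing the
factor $e^{z_0^2/L}$, the integrand is thus at most $e^{-(|r_1|+|r_2|)/5}$. Since
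$\int_{\mathbb R}e^{r/2}(1+e^r)^{-1}\dd r=\pi$, dominated convergence yields
\[
E\varphi^2=(1+o(1))\frac{\pi^2e^{z_0^2/L}}{d^2}
=(1+o(1))\frac{2\pi^2e^{\theta/2}}{d^2\sqrt{es}}
=(2+o(1))e^{\theta/2}w_d\log d .
\]
Finally $Eg=1$, and $g\log g-g+1=(g-1)^2/2+O(|g-1|^3)$ for $g\in[0,2]$. By
\eqref{eq:psi}, $g-1=-\varphi+\tO(1/d)$ for $j\le\log^2d$. Hence
\[
E[g\log g]=\tfrac12E\varphi^2+O(E\varphi^3)+\tO(d^{-2}).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof has four steps.

\medskip\noindent
\textbf{Step 1.} \emph{Write the law of the output as a product of normalized
weights, and bound their moments.} See Proposition \ref{prop:ineq}.

\medskip\noindent
\textbf{Step 2.} \emph{Compute the first moment.} This gives the annealed rate,
and the strict inequality when $\Sigma<D$.

\medskip\noindent
\textbf{Step 3.} \emph{Compute the second moment.} Distant pairs of sets cost
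nothing on the exponential scale, and close pairs cost essentially $D$.

\medskip\noindent
\textbf{Step 4.} \emph{Apply concentration} to pass from probability $e^{-o(N)}$
to high probability.

\medskip
Throughout, $d$ is large and $s\in\mathcal S_d$. Unless $G$ is said to be simple,
we work in the configuration model, where $dN$ half-edges are matched uniformly.
It is simple with probability bounded away from zero, and is then uniform
\citep{Wormald99}. The algorithm ignores loops, while an \emph{independent} set
must contain neither edges nor loops. We write $\P_A$ and $\E_A$ for the model
conditioned on $A$ being independent.

\subsection{Step 1: Normalized weights}
An independent set $A$ is the output if and only if every $v\notin A$ has a
neighbour in $A$ with an earlier time. Give each $u\in A$ its time $t_u$ as a
\emph{spin}, and give the other vertices the spin $*$. Let $j_v,\xi_v,\psi_v$ be
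the values of $j,\xi,\psi$ on the $d$ spins seen by the half-edges of $v$.
Integrating the times outside $A$,
\begin{equation}\label{eq:output}
\P(\mathcal A=A\mid G)=\int_{[0,1]^A}\prod_{v\notin A}(1-\xi_v)\dd t .
\end{equation}
Let $|A|=k$. From outside $A$, each $t_u$ is seen $d$ times and $*$ is seen
$d(N-2k)$ times. Therefore
\begin{equation}\label{eq:W}
\P(\mathcal A=A\mid G)=M_kW(A),\qquad
W(A)=\int\prod_{v\notin A}\psi_v\ \prod_{u\in A}p(\mathrm dt_u),
\end{equation}
where $M_k=Z^{N-k}h(1)^{d(N-2k)}(sZ^{-d})^k$. We put $W(A)=0$ if $A$ is not
independent.

For a probability measure $q$ on $\T^2$, define
\[
\delta(q)=\sup_{t,t'<1}\big|q(t_1>t,\,t_2>t')-\mu^{\otimes2}(t_1>t,\,t_2>t')\big|.
\]
Negative $t,t'$ are allowed, so $\delta(q)$ also controls the marginals. We view
$\psi\otimes\psi$ as a function on $(\T^2)^d$.

\begin{proposition}\label{prop:ineq}
There are absolute constants $C_2,c_1>0$ such that:
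\begin{enumerate}
\item $q^{\otimes d}(\psi)\le1$ for every probability measure $q$ on $\T$;
\item $q^{\otimes d}(\psi^2)\le1+C_2(1/d+K_-)$ for every such $q$;
\item $q^{\otimes d}(\psi\otimes\psi)\le1+\sqrt d\,\delta(q)^2$ for every
probability measure $q$ on $\T^2$ with $\delta(q)\le c_1d^{-1}\log d$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a probability measure $m$ on $\T$ with tail function $F$, put $H=m(h)$. Then
\[
m^{\otimes d}(1-\xi)=1-\int_0^1F^d,\qquad ZH=1-\int_0^1x^{d-1}F .
\]
(1) H\"older's inequality on $[0,1]$ with one extra point gives
\[
\int_0^1x^{d-1}F+\Big(1-\int_0^1x^d\Big)^{1-1/d}\Big(1-\int_0^1F^d\Big)^{1/d}\le1,
\]
which says that
\begin{equation}\label{eq:holder}
m^{\otimes d}(1-\xi)\le ZH^d .
\end{equation}
If $m$ is proportional to $q/h$, the ratio of the two sides is
$q^{\otimes d}(\psi)$.

(2) Let $m$ be proportional to $q/h^2$. Then
\[
q^{\otimes d}(\psi^2)=\frac{1-2\int_0^1(1-t)F^d\dd t}{Z^2m(h^2)^d}.
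\]
The arithmetic--geometric mean inequality gives
\[
(1-t)F^d\ge dx^{d-1}F-(d-1)x^d(1-t)^{-1/(d-1)} .
\]
Put $\kappa=(d-1)\int_0^1x^d\,[(1-t)^{-1/(d-1)}-1]\dd t$. The numerator is at
most
\[
2Z(1+d(H-1))-1+2\kappa\le2ZH^d-1+2\kappa\le(ZH^d)^2+2\kappa .
\]
The denominator is at least $(ZH^d)^2\ge1/4$, so the ratio is at most
$1+8\kappa$. By convexity, $(d-1)[(1-t)^{-1/(d-1)}-1]\le2t(1-t)^{-1/2}$.
Proposition \ref{prop:ODE}(1) now gives $\kappa=O(1/d+K_-)$.

(3) Write $\delta=\delta(q)$ and let $m$ be proportional to $q/(h\otimes h)$. Let
$F(t,t')$ be its joint tail function. Let $F_1,F_2$ and $H_1,H_2$ correspond to
its marginals, and put $R(t,t')=F(t,t')-F_1(t)F_2(t')$ and
$X(t,t')=x(t)x(t')$. The function $1/h$ is continuous, increasing and at most
$2$, so it is a mixture of indicators of half-lines with total mass at most $2$.
Hence
\[
F=X+O(\delta),\qquad F_i=x+O(\delta),\qquad R=O(\delta),\qquad H_i=1+O(\delta).
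\]
We have $q^{\otimes d}(\psi\otimes\psi)=U/V$, where $U$ is the
$m^{\otimes d}$-mean of $(1-\xi)\otimes(1-\xi)$ and
$V=Z^2m(h\otimes h)^d\ge1/4$. The covariance of the two copies of $\xi$ is
\[
\iint\big(F^d-(F_1F_2)^d\big)\le d\iint F^{d-1}R .
\]
The covariance of the two copies of $h$ under $m$ is $Z^{-2}\iint X^{d-1}R$. By
\eqref{eq:holder} and the convexity of the $d$-th power,
\begin{align*}
U&\le Z^2(H_1H_2)^d+d\iint F^{d-1}R,\\
V&\ge Z^2(H_1H_2)^d+d\iint(H_1H_2X)^{d-1}R .
\end{align*}
The terms of first order in $\delta$ cancel in the difference. For an absolute
constant $C$ we get
\[
U-V\le Cd^2\delta^2e^{Cd\delta}\Big(\int_0^1x^{d-1}\Big)^2
=\tO(1)\,e^{Cd\delta}\delta^2 .
\]
It suffices to take $c_1=1/(4C)$.
\end{proof}

The next proposition transfers bounds for i.i.d.\ neighbours to the graph.

\begin{proposition}\label{prop:types}
Give the vertices fixed spins in a compact metric space $\mathcal X$. Split them
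into at most four classes, one of which, $V_0$, has constant spin. Attach to each
class a continuous function $\mathcal X^d\to[0,\infty)$, and let $f_v$ be the
value of the function of the class of $v$ on the spins seen from $v$. Let $f$ be
the function of $V_0$. Suppose that the other functions have mean at most $1$
under every law $q^{\otimes d}$. Let $q_0$ be the empirical law of the spins seen
by the half-edges of $V_0$. Then, conditionally on the numbers of edges inside
and between the classes,
\[
\E\prod_vf_v\le e^{o(N)}\,\E\Big[\max\{q_0^{\otimes d}(f),1/2\}^{|V_0|}\Big],
\]
uniformly in the spins and in these numbers.
\end{proposition}

\begin{proof}
Given $\zeta>0$, round the spins to a finite set so that each function changes by
at most $\zeta$. Subdivide the classes by rounded spin; this leaves $V_0$ intact.
Condition on the numbers of edges inside and between the subclasses, and label
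each half-edge by the subclass of its partner. All labellings with these numbers
come from equally many matchings. So the labels are arranged uniformly within
each subclass, independently between subclasses.

A uniform arrangement is an i.i.d.\ sample from its own empirical law,
conditioned on an event of probability at least $N^{-O(1)}$. The conditional mean
of $\prod_vf_v$ is therefore at most
$N^{O(1)}(1+\zeta)^N(q_0^{\otimes d}(f)+2\zeta)^{|V_0|}$, for every value of
$q_0$ compatible with the conditioning. Take expectations and let $\zeta\to0$.
\end{proof}

\begin{remark}\label{rem:lower}
Take $f=\one\{j\ge1\}$ and $k\le N(\log d-2\log\log d-1)/d$. The expected number
of maximal independent sets of size $k$ in the simple graph is then at most
\[
\binom Nk\exp\{-(e-o(1))Nd^{-1}\log^2d+o(N)\},
\]
which is exponentially small. So w.h.p.\ the algorithm cannot return a set of
such a size.
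\end{remark}

\subsection{Step 2: The first moment}
Let $\eta>0$. Define $W_\eta(A)$ by restricting the integral in \eqref{eq:W} to
times whose empirical distribution function is uniformly within $\eta$ of that of
$p$. Call an independent set $A$ \emph{tilted} if $j_v\ge1$ for all $v\notin A$
and, for each $i$, the proportion of $v\notin A$ with $j_v=i$ is within $\eta$ of
$P(j=i)$.

Suppose that $|A|=k$ with $|k/N-s|\le\eta$. If $A$ is tilted, then
\begin{equation}\label{eq:prodg}
\prod_{v\notin A}g(j_v)=e^{N(D(s)+o_\eta(1))}.
\end{equation}
Since $Eg=1$, Proposition \ref{prop:types} with $f=g(j)$ and Markov's inequality
give
\begin{equation}\label{eq:tilted}
\P_A(A\text{ is tilted})\le e^{-N(D(s)-o_\eta(1))+o(N)}.
\end{equation}

\begin{proposition}\label{prop:first}
We have $\E_AW(A)\le e^{o(N)}$, uniformly in $A$. If $|A|=k=sN+O(1)$, then for
every $\eta>0$
\begin{equation}\label{eq:firstlower}
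\E_A\big[W_\eta(A);\ A\text{ is tilted},\ G\text{ is simple}\big]\ge e^{-o(N)} .
\end{equation}
Consequently $I_d$ is a well defined convex function on $\mathcal S_d$, and
Theorem \ref{thm:main}(1) holds.
\end{proposition}

\begin{proof}
The upper bound follows from Propositions \ref{prop:ineq}(1) and
\ref{prop:types}.

For \eqref{eq:firstlower}, cut $[0,1]$ into $n$ equal cells, and count $*$ as one
more cell. The \emph{pattern} of $v\notin A$ is the $d$-tuple of cells that it
sees. For each cell $B\subset[0,1]$, prescribe that $kp(B)+O(1)$ times fall in
$B$. This has probability $N^{-O(1)}$, and for large $n$ it implies the
restriction in $W_\eta$.

Next prescribe that each pattern $B'$ occurs $(N-k)P(B')+O(1)$ times, and that
$(*,\dots,*)$ does not occur. The two prescriptions can be made compatible.
Indeed, they agree up to $O(1)$ by \eqref{eq:P}, and all other patterns have
positive mass, so $O(1)$ entries can be corrected. The set $A$ is then tilted. By
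Stirling's formula, the second prescription has conditional probability
$e^{-(N-k)\mathcal H+o(N)}$, where $\mathcal H$ is the relative entropy of the law
of the pattern under $P$ with respect to its law under $\mu^{\otimes d}$.
Coarsening decreases relative entropy, so $\mathcal H\le P(\log\psi)$.

Given the cells and patterns of all vertices, $G$ consists of $n+1$ independent
uniform matchings of linear size with bounded degrees, $n$ of them bipartite. It
is therefore simple with probability bounded away from zero. Given also $G$,
bound $1-\xi_v$ below by $1-t_u$, where $u$ is a neighbour of $v$ in the earliest
cell seen by $v$. Apply Jensen's inequality to the positions of the times inside
their cells. The function $\log h$ is continuous, $\log(1-t)$ is integrable, the
density of $p$ is continuous and positive, and $\xi$ has a bounded density under
$P$. So the conditional mean of $\prod_v\psi_v$ is at least
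\[
\exp\{(N-k)(P(\log\psi)-\epsilon_n)-o(N)\},
\]
where $\epsilon_n\to0$ as $n\to\infty$. This proves \eqref{eq:firstlower}.

Now put
\[
\ell(r)=\Sigma(r)+(1-r)\log Z+d(1-2r)\log h(1)+r\log(sZ^{-d}).
\]
By \eqref{eq:W}, on the simple graph $\P(T_N^*=k)\le e^{N\ell(k/N)+o(N)}$ for all
$k\le N/2$, with equality when $k=sN+O(1)$. Substituting the identities of
Proposition \ref{prop:ODE}(3) gives $\ell(s)=-I_d(s)$ and
$\ell'(s)=-\log\lambda$. So $I_d(s)$ depends only on $s$, and it is nonnegative.
By strict concavity,
\begin{equation}\label{eq:tangent}
\ell(r)<-I_d(s)-(r-s)\log\lambda\qquad(r\ne s).
\end{equation}
Since $-I_d(r)\le\ell(r)$ on $\mathcal S_d$, the function $I_d$ has a supporting
line at every point, and it is convex. Taking $r=T^*$ shows that
$(s-T^*)\log\lambda>0$ for $s\ne T^*$. Summing over $k$ with \eqref{eq:tangent}
proves Theorem \ref{thm:main}(1).
\end{proof}

\begin{proposition}\label{prop:strict}
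If $s>T^*$ and $\Sigma(s)<D(s)$, then there is $c>0$ such that
$Q_N(s)\le e^{-N(I_d(s)+c)}$ w.h.p.\ on the simple graph.
\end{proposition}

\begin{proof}
By \eqref{eq:tilted} we can fix $\eta$ so small that w.h.p.\ there is no tilted
set of size $k$ with $|k/N-s|\le\eta$. For $0\le i\le d$ and each sign, put
\[
f=\psi\exp\big\{\pm\eta\big(\one\{j=i\}-P(j=i)\big)-\eta^2\big\}.
\]
If $A$ is not tilted, then $\prod_{v\notin A}\psi_v\le\prod_{v\notin A}f_v$ for
one of these functions. Hoeffding's lemma under $P$ gives
$\mu^{\otimes d}(f)\le e^{-7\eta^2/8}$. So $q^{\otimes d}(f)\le e^{-\eta^2/2}$ for
$q$ in a weak neighbourhood of $\mu$.

With $V_0$ the complement of $A$, the law $q_0$ depends only on $k$ and on the
times. There is $\eta'\in(0,\eta]$ such that, for $|k/N-s|\le\eta'$, it leaves
this neighbourhood with exponentially small probability. Apply Proposition
\ref{prop:types} to $\psi$ on this exceptional event, and to the functions $f$
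otherwise. We get $\E_A[W(A);\,A\text{ not tilted}]\le e^{-c'N}$ for some $c'>0$
and all these $k$.

By \eqref{eq:tangent} and $\lambda>1$, the sets that are not tilted and have size
in $[sN,(s+\eta')N]$ contribute at most $e^{-N(I_d(s)+c')+o(N)}$ to $\E Q_N(s)$.
Larger sets contribute at most $e^{-N(I_d(s)+\eta'\log\lambda)+o(N)}$. Markov's
inequality concludes the proof.
\end{proof}

\subsection{Step 3: The second moment}
From now on $k=\lfloor sN\rfloor$, the sets $A$ and $A'$ have size $k$, and
$\eta\le s$. Call $A$ and $A'$ \emph{close} if $|A\cap A'|>0.6k$, and
\emph{distant} otherwise.

\begin{proposition}\label{prop:far}
There are absolute constants $C_0,C_1$ such that, if $s\ge s_d-1/d$ and
$\Sigma(s)\ge0$, then
\[
\sum_{A,A'\text{ distant}}\E\big[W_\eta(A)W_\eta(A')\big]\le e^{2N\Sigma(s)+o(N)}.
\]
If moreover $\Sigma(s)\ge C_1s$, the same bound holds for the sum over all pairs.
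\end{proposition}

\begin{proof}
\emph{Counting pairs.} Let $|A\cap A'|=\rho N$, and let $bdN$ be the number of
edges between $A\setminus A'$ and $A'\setminus A$. There are $N^{O(1)}$ values of
$(\rho,b)$, so we treat each separately. Put
\[
\sigma=s-\rho,\qquad \pi_0=1-\rho-2\sigma,\qquad \nu_0=1-2\rho-4\sigma+2b,
\]
and $\chi(r)=r\log r$. By Stirling's formula, the expected number of such pairs
of independent sets has exponential rate
$-\chi(\rho)-2\chi(\sigma)-\chi(\pi_0)-d\Psi(\rho,b)$, where
\[
\Psi(\rho,b)=\chi(b)+2\chi(\sigma-b)+\tfrac12\chi(\nu_0)-2\chi(\sigma)-\chi(\pi_0).
\]
Write this rate as $2\Sigma(s)+\Gamma(\rho,b)$. Then $\Gamma(s^2,s^2)=0$.

We have $\partial_b^2\Psi\ge1/s$, and the minimizer $b(\rho)$ solves
$b\nu_0=(\sigma-b)^2$. By the implicit function theorem $b(\rho)=\sigma^2\beta$,
with $\beta$ analytic in $(\sigma,\rho)$ near $0$ and $\beta(0,0)=1$. Thus
$b'(\rho)=O(s)$, and one checks that $b(s^2)=s^2$. Further,
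\[
\frac{\mathrm d}{\mathrm d\rho}\Psi(\rho,b(\rho))
=-2\log(1-\sigma\beta)+\log(\nu_0/\pi_0).
\]
This vanishes at $\rho=s^2$. It is analytic in $(\sigma,\rho)$ with linear part
$-\rho$, so the second derivative of $\Psi(\rho,b(\rho))$ is $-1+O(s)$.

The entropy $-\chi(\rho)-2\chi(\sigma)-\chi(\pi_0)$ falls short of its value at
$\rho=s^2$ by a relative entropy, which is at least
$\Lambda(\rho)=\rho\log(\rho/s^2)-\rho+s^2$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma(\rho,b)\le-\Lambda(\rho)+\big(\tfrac12+O(s)\big)d(\rho-s^2)^2
-\frac{d}{2s}(b-b(\rho))^2 .
\end{equation}
By Taylor's formula, $\Lambda(\rho)/(\rho-s^2)^2$ decreases in $\rho$. As
$ds\le(2+o(1))\log(1/s)$, its value at $0.6s$ is at least $(5/6-o(1))d$. Put
$\Delta^2=(\rho-s^2)^2+(b-s^2)^2$. From \eqref{eq:Gamma} and \eqref{eq:Sigma} we
obtain
\begin{align}
\Gamma(\rho,b)&\le-d\Delta^2/4&&\text{if }\rho\le0.6s,\label{eq:Gfar}\\
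\Gamma(\rho,b)&\le-\rho\log(1/s)+d\rho^2/2+O(s)\le-0.6\,\Sigma(s)+O(s)
&&\text{if }\rho\ge0.6s.\label{eq:Gclose}
\end{align}

\emph{Inserting the weights.} Condition on $A,A'$ being independent with
parameters $(\rho,b)$, and draw the two families of times independently from $p$.
Apply Proposition \ref{prop:types} with spins in $\T^2$ and the four classes
defined by $A$ and $A'$. The class $V_0$ is the complement of $A\cup A'$, and
$f=\psi\otimes\psi$. Each other class carries at most one factor $\psi$, so
Proposition \ref{prop:ineq}(1) gives the required hypothesis.

By Cauchy--Schwarz and Proposition \ref{prop:ineq}(2), the weights increase the
rate by at most $C_2(1/d+K_-)$. Proposition \ref{prop:ODE}(2) and
$s\ge s_d-1/d$ give
\begin{equation}\label{eq:Kminus}
K_-\le3e^{-C_0}d^{-1}\log^2d .
\end{equation}

Let $c_2>0$ be a small absolute constant, chosen below. For distant pairs with
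$\Delta>c_2s$, \eqref{eq:Gfar} and \eqref{eq:Kminus} show that the total rate is
below $2\Sigma(s)$, provided that $C_0$ is large in terms of $c_2$ and $C_2$.

Now let $\Delta\le c_2s$. Under the restrictions in $W_\eta$, both $q_0$ and
$\mu^{\otimes2}$ give the set $\{t_1\le t\text{ or }t_2\le t'\}$ the mass
\[
s\,p([0,t])+s\,p([0,t'])+O(\rho+b+s^2).
\]
So we can choose $c_2$ to ensure that $\delta(q_0)\le c_1d^{-1}\log d$. By
Proposition \ref{prop:ineq}(3), the weights contribute a factor at most
$e^{o(N)}\E\exp\{N\sqrt d\,\delta(q_0)^2\}$, in which we drop the restrictions.

To bound this factor, condition on $G$. The mean of $q_0$ is the mixture of
$\delta_*\otimes\delta_*$, $p\otimes\delta_*$, $\delta_*\otimes p$ and
$p\otimes p$ with weights $(\nu_0,\sigma-b,\sigma-b,\rho)/\pi_0$. It is within
$O(\Delta)$ of $\mu^{\otimes2}$ in total variation. Each of the at most $2k$
vertices of $A\cup A'$ carries mass at most $2/N$ in $q_0$. Hoeffding's
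inequality, applied on a grid of mesh $1/N$ in $(t,t')$, gives
\[
\P\big(\delta(q_0)\ge O(\Delta)+u\big)\le N^{O(1)}e^{-Nu^2/(5s)}\qquad(u\ge0).
\]
Since $2\sqrt d<1/(10s)$, the factor is at most
$\exp\{O(\sqrt d)\Delta^2N+o(N)\}$. This is absorbed by \eqref{eq:Gfar}, and the
first claim follows.

For close pairs, \eqref{eq:Gclose} shows that it suffices to have
$0.6\,\Sigma(s)\ge O(s)+C_2K_-$. If $K\ge0$, this follows from
$\Sigma(s)\ge C_1s$ with $C_1$ large. If $K<0$, then $ds=(1+o(1))\log d$ and
$\Sigma(s)=(1/2+o(1))d^{-1}\log^2d$, so it follows from \eqref{eq:Kminus} with
$C_0$ large.
\end{proof}

Near the transition, close pairs require a finer argument.

\begin{proposition}\label{prop:close}
Suppose that $D(s)+d^{-5/3}\le\Sigma(s)\le C_1s$. Then there is a random variable
$Y$ with $0\le Y\le\sum_AW(A)$ such that
\begin{equation}\label{eq:moments}
\E Y\ge e^{N\Sigma(s)-o(N)},\qquad \E Y^2\le e^{2N\Sigma(s)+o(N)}.
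\end{equation}
\end{proposition}

\begin{proof}
Proposition \ref{prop:D} applies. We write $L=ds$.

\emph{Two runs with the same output.} We first show that, for small $\eta$ and
large $N$,
\begin{equation}\label{eq:same}
\E_A\big[W_\eta(A)^2;\ A\text{ is tilted}\big]\le e^{N(D(s)+3d^{-1.8})}.
\end{equation}
Take spins in $[0,1]^2\cup\{*\}$ and let $f=(\psi\otimes\psi)/g(j)$, with $f=0$
when $j=0$. For a probability measure $\omega$ on $[0,1]^2$ put
$q_\omega=a\omega+(1-a)\delta_*$. Let $u(\omega)$ be the uniform distance between
the joint tail functions of $\omega$ and $p\otimes p$. We claim that
\begin{equation}\label{eq:omega}
q_\omega^{\otimes d}(f)\le1+s\,u(\omega)^2+d^{-1.8}
\qquad\text{if both marginals of $\omega$ equal $p$.}
\end{equation}

Indeed, write $u=u(\omega)$ and mark the second copy with a prime. Then
$q_\omega^{\otimes d}(f)-1$ is the mean of
$\operatorname{Cov}(\psi,\psi'\mid j)/g(j)$ on $\{j\ge1\}$. This ratio is at most
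$2$, so the values $j>\log^2d$ contribute at most $O(d^{-3})$. For
$1\le j\le\log^2d$ we have $g(j)\ge1/3$ by \eqref{eq:psi}, because $p$ has a
decreasing density and so $\varphi(j)\le1/2$.

If $u\ge1/100$, bound the covariance by the variance. Proposition
\ref{prop:ineq}(2) gives $q_\omega^{\otimes d}(f)-1\le O(1/d)\le su^2$. If
$u<1/100$, let $S$ be the tail function of $p$. By \eqref{eq:psi}, for
$j\le\log^2d$,
\[
|\operatorname{Cov}(\psi,\psi'\mid j)|\le
ju\iint\big(S(t)S(t')+u\big)^{j-1}\dd t\dd t'+\tO(1/d)\varphi(j)+\tO(d^{-2}).
\]
Note that $E\varphi^2=\iint(1-a+aS(t)S(t'))^d\dd t\dd t'$. So the mean of the
first term is
\[
uad\iint\big(1-a+aS(t)S(t')+au\big)^{d-1}\dd t\dd t'
\le O(Lu)\,e^{2Lu}E\varphi^2\le\tfrac13d^{-1.4}u .
\]
The other terms have mean $\tO(d^{-2})$. Since
$d^{-1.4}u\le su^2+d^{-2.8}/(4s)$, this proves \eqref{eq:omega}.

By weak compactness, \eqref{eq:omega} holds with $2d^{-1.8}$ in place of
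$d^{-1.8}$ when the marginals of $\omega$ are within a small enough $\eta$ of
$p$. Let $\omega$ now be the empirical law of the $k$ pairs of times. Hoeffding's
inequality on a grid gives $\P(u(\omega)\ge r)\le N^{O(1)}e^{-2kr^2}$, so that
$\E e^{Nsu(\omega)^2}\le N^{O(1)}$. Proposition \ref{prop:types} and
\eqref{eq:prodg} now give \eqref{eq:same}.

\emph{Sets close to a tilted set.} Let $\mathcal N(A)$ be the number of
independent sets close to $A$. Condition on $A$ being tilted and on
$(j_v)_{v\notin A}$. For small $\eta$, the frequency of each value of $j$ is at
most three times its Binomial probability, and $j=0$ does not occur. Thus, for
$r\in[0,1]$,
\[
\sum_{v\notin A}r^{j_v}\le3N\,E[jr^j]\le O(1)\,NLre^{-L(1-r)} .
\]
Suppose that $A'$ is independent and $|A'\setminus A|=n=rk$, with $0<r<0.4$.
Every edge from $A'\setminus A$ to $A$ must end in $A\setminus A'$. This has
conditional probability at most $\prod_{v\in A'\setminus A}r^{j_v}$. As
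$e^{-L}=O(s^2)$, the expected number of such sets is at most
\[
\binom kn\frac1{n!}\Big(\sum_{v\notin A}r^{j_v}\Big)^n
\le\Big(\frac{O(Ls)\,e^{Lr}}{r}\Big)^n .
\]
If $Lr\ge1$, the base is $\tO(d^{-0.2})<1$. If $Lr<1$, the bound is
$(O(Ls)k/n)^n\le e^{O(Ls)k}$. So the conditional mean of $\mathcal N(A)$ is at
most $e^{\tO(d^{-2})N}$.

\emph{Truncation.} Call $A$ \emph{good} if it is tilted and
$\mathcal N(A)\le\exp(d^{-1.7}N)$, and let $Y=\sum_{A\text{ good}}W_\eta(A)$.
Markov's inequality and \eqref{eq:tilted} give, for small $\eta$ and large $N$,
\[
\P_A(A\text{ is tilted but not good})\le e^{-N(D(s)+d^{-1.7}/2)}.
\]
By Cauchy--Schwarz and \eqref{eq:same}, this event makes an exponentially small
contribution to $\E_AW_\eta(A)$. So \eqref{eq:firstlower} gives the bound on
$\E Y$.

In $\E Y^2$, distant pairs are covered by Proposition \ref{prop:far}. For close
pairs use $2W_\eta(A)W_\eta(A')\le W_\eta(A)^2+W_\eta(A')^2$. By \eqref{eq:same},
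they contribute at most
\[
\exp\big\{N\big(\Sigma(s)+D(s)+3d^{-1.8}+d^{-1.7}\big)+o(N)\big\}
\le e^{2N\Sigma(s)+o(N)}.\qedhere
\]
\end{proof}

\subsection{Step 4: Concentration and conclusion}

\begin{proposition}\label{prop:conc}
Suppose that $0\le Y\le\sum_AW(A)$ satisfies \eqref{eq:moments}. Then for every
$\zeta>0$, w.h.p.,
\[
\P(|T_N^*-k|\le\zeta N\mid G)\ge e^{-N(I_d(s)+\zeta)}.
\]
\end{proposition}

\begin{proof}
Fix $\vartheta$ with $\vartheta\zeta>I_d(s)+\zeta$, and let
$\Phi(G)=\log\E[e^{-\vartheta|T_N^*-k|}\mid G]$. By \eqref{eq:W},
$e^{\Phi}\ge M_kY$. The Paley--Zygmund inequality and $\ell(s)=-I_d(s)$ show that
$\Phi\ge-NI_d(s)-o(N)$ with probability at least $e^{-o(N)}$.

We claim that switching two edges changes $\Phi$ by at most a constant depending
on $d$ and $\vartheta$. Loops can be deleted for this purpose. Let $G$ and $G'$
differ only inside a set $S$ of at most four vertices, and let $B$ consist of $S$
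and its neighbours. For a maximal independent set $J$ of $G$, extend
$J\setminus S$ to a maximal independent set $J'$ of $G'$. Then $J'$ agrees with
$J$ outside $B$. So the map $J\mapsto J'$ is at most $2^{|B|}$-to-one, and it
changes sizes by at most $|B|$.

In the integral \eqref{eq:output} for $J$ and $G$, bound the factors with
$v\in B$ by $1$. In the integral for $J'$ and $G'$, restrict to $[0,1/2]$ the
times of all vertices of $J'$ within distance one of $B$. By maximality, the
factors with $v\in B$ are then at least $1/2$. The other factors are at least the
corresponding factors for $J$. These are nonincreasing in the times, so each
restriction costs at most a factor $2$. Hence
$\P(\mathcal A=J'\mid G')\ge c(d)\,\P(\mathcal A=J\mid G)$ with $c(d)>0$. Summing
over $J$, and exchanging $G$ and $G'$, proves the claim.

A function that changes by at most $C$ under a switching deviates from its mean
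by $r$ with probability at most $2\exp\{-r^2/(dNC^2)\}$
\citep[Theorem 2.19]{Wormald99}. It follows that $\E\Phi\ge-NI_d(s)-o(N)$, and
then that $\Phi\ge-N(I_d(s)+\zeta/2)$ w.h.p. Finally,
\[
\P(|T_N^*-k|\le\zeta N\mid G)\ge e^{\Phi}-e^{-\vartheta\zeta N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $C_0$ and $C_1$ from Proposition \ref{prop:far}. Part (1) is contained in
Proposition \ref{prop:first}. With Markov's inequality, it gives the upper bound
on $Q_N(s)$ in part (2).

For the lower bound, let $s_d-1/d\le s'\le\alpha_d-(1+\varepsilon/2)w_d$. If
$\Sigma(s')\ge C_1s'$, then $Y=\sum_AW_\eta(A)$ satisfies \eqref{eq:moments} at
$s'$, by Propositions \ref{prop:first} and \ref{prop:far}. Otherwise Proposition
\ref{prop:D} gives
\[
\Sigma(s')\ge(1+\varepsilon/2-o(1))\,w_d\log d .
\]
It also gives $D(s')=(1+o(1))w_d\log d$ if $\Sigma(s')\le d^{-1.2}$, and
$D(s')=\tO(d^{-3/2})$ in any case. So $\Sigma(s')\ge D(s')+d^{-5/3}$, and
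Proposition \ref{prop:close} provides $Y$.

Thus Proposition \ref{prop:conc} applies at every such $s'$, and its conclusion
also holds w.h.p.\ on the simple graph. Take $s'$ near $s$ on the side away from
$T^*$, and $\zeta<|s'-s|$. Then $Q_N(s)\ge e^{-N(I_d(s')+\zeta)}$ w.h.p. The
convex function $I_d$ is continuous at $s$, so part (2) follows.

For part (3), Proposition \ref{prop:D} and \eqref{eq:DSS} give
\[
\Sigma(s)\le(1-\varepsilon+o(1))\,w_d\log d<D(s),
\]
so Proposition \ref{prop:strict} applies. Since $s<\alpha_d$, w.h.p.\ $G$ has an
independent set of size $\lceil sN\rceil$. The algorithm activates all of its
vertices if they receive the earliest times. This has probability
$\binom N{\lceil sN\rceil}^{-1}\ge2^{-N}$.
\end{proof}

\end{document}
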